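# When Implicit Rankings Can Replace Weighted Sums in First-Order Liveness Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit rankings, due to Lotan and Shoham, are first-order formulas that guarantee the decrease of a ranking function without defining it. Their constructors are known to be sound. We add one sound constructor and prove a completeness theorem over finite linearly ordered domains. It concerns ranking functions that add up real weights of the tuples satisfying given formulas. A weight may depend arbitrarily on the identifiers in its tuple and on a bound on all identifiers. If every step changes boundedly many summands, such a ranking can always be replaced by a composition of three of the original constructors. For systems over arrays (unary relations and the order), the new constructor gives the same conclusion whenever each changed tuple has at most one distinct entry outside a set of bounded size. This includes all sums over single cells, under arbitrary first-order updates. Without auxiliary state, the original constructors do not suffice for this result. If two entries outside the bounded set are allowed, no recursively enumerable family of implicit rankings suffices.

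## 1 Introduction

A liveness proof usually rests on a ranking function: a quantity that never increases, decreases on certain steps, and cannot decrease forever. For parameterized systems this quantity is often a sum over all machines or array cells. First-order logic (FOL) cannot express such sums.

Lotan and Shoham [1] address this with *implicit rankings*, pairs of two-state formulas that imply conservation and reduction of some ranking function. Their main theorem says that seven constructors of implicit rankings are sound, and their case studies show that the constructors can replace sums in several protocols. Later work [2] extends soundness to infinite domains. To our knowledge, it has remained open which sums can be replaced. A user who knows that a sum decreases has had no guarantee that any composition of constructors will show it.

We give such a guarantee and, for arrays, locate its limit. The relevant parameter is the *spread* of a sum: the number of distinct entries of a changed tuple that may lie outside a set of bounded size. All results concern finite linearly ordered domains, and rankings that add nothing to the signature except enumerated sorts.

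**Contributions.**

- We introduce a constructor DomMatch, which aggregates along a definable permutation, and prove it sound (Section 5).
- We prove completeness for weighted sums whose weights depend on identifiers (Definition 2). Over any signature, sums of spread 0 can be replaced by DomLex(DomPerm(Bin)). Over arrays, sums of spread at most 1 can be replaced by DomLex(DomMatch(Bin)), which can be computed (Section 5).
- We prove that the extension is strict. A synchronous token ring is handled by DomMatch(Bin) but by no composition of the seven original constructors. We also prove that, over arrays, no recursively enumerable family of implicit rankings is complete for spread 2 (Section 6).

Section 2 gives examples, Section 3 gives background, and Section 4 defines sum rankings. Section 7 discusses related work. The longer proofs are in Appendices A–C.

## 2 Motivating Examples

*Example 1.* Each cell of a ring holds at most one token. A step either *rotates* all tokens by one cell or *drops* one token. Only finitely many drops can occur, because the number of tokens is a ranking function. The constructor DomPerm compares two sets up to a fixed number of transpositions, whereas rotating $0101\cdots01$ needs unboundedly many. We will show that no other nesting of the original constructors helps.

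*Example 2.* The binary counter of [1] has an array $a$ of bits and a pointer. If the current bit is 0 and has a predecessor, it is set to 1 and the pointer moves to the predecessor. If it is 1, it is set to 0 and the pointer moves to the last cell. For any increasing integer identifiers of the cells, both steps reduce

$$\sum_i 3^{-i}\,\big(a[i]-[i=\mathsf{ptr}]\big).$$

The weights are exponential, but a step changes at most three summands. Our theorem turns this fact alone into an implicit ranking.

*Example 3.* Tokens lie on a line. In each step one token moves one cell to the left and another moves two cells to the right, both to empty cells. The number of pairs $(i,j)$ with $\mathsf{tok}(i)\wedge\mathsf{lt}(i,j)$ decreases. Unboundedly many pairs change, but each contains one of the four updated cells. This sum has spread at most 1.

## 3 Preliminaries

**First-Order Logic.** A signature $\Sigma$ is finite, has one uninterpreted sort, and contains a binary relation $\mathsf{lt}$. As in [1], constructions may add *enumerated sorts*, which have a fixed finite set of named elements. The copies $\Sigma_1$ and $\Sigma_0$ describe a pre-state $s_1$ and a post-state $s_0$ over a common domain. We write $[n]=\{1,\dots,n\}$.

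**Arrays.** In an *array signature*, every symbol other than $\mathsf{lt}$ is a unary relation. Constants and the successor function can be encoded in such a signature. A finite structure in which $\mathsf{lt}$ is a linear order is then a word, and so is a pair of structures with the same order. We use three classical facts [10, 11, 12].

- **(W1)** It is decidable whether a first-order sentence holds in all finite words.
- **(W2)** If a language is first-order definable, so is the set of words leading to any given state of its minimal automaton.
- **(W3)** Agreement on sentences of quantifier rank at most $q$, written $\equiv_q$, is a congruence with a finite aperiodic quotient. A formula of rank at most $q$ is unaffected when a factor containing none of its arguments is replaced by an $\equiv_q$-equivalent one.

**Implicit Rankings.** An *implicit ranking for finite domains* with parameters $\vec x$ is a pair $(\varphi_\le,\varphi_<)$ of formulas over $\Sigma_0\uplus\Sigma_1$ with free variables $\vec x_0,\vec x_1$. For each finite domain there must be a function $F$, from structures with assignments to a well-founded partial order, such that $\varphi_\le$ implies $F(s_0,\vec x_0)\le F(s_1,\vec x_1)$ and $\varphi_<$ implies the strict inequality. We speak of *conservation* and *reduction*, respectively. A ranking without parameters is *closed*.

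**Constructors.** We recall the seven constructors of [1, Section 5] and their ranking functions $F$. The last three take a ranking $\mathrm{Rk}^\circ$ with parameters $\vec y\cdot\vec z$ and function $F^\circ$, and return one with parameters $\vec z$. When a formula $\ell$ is an argument, both output formulas also assert that $\ell$ defines the same strict partial order in the two states.

- $\mathrm{Bin}(\alpha)$ is $(\alpha_0\to\alpha_1,\ \alpha_1\wedge\neg\alpha_0)$. Here $F$ is the truth value of $\alpha$.
- $\mathrm{Pos}(\vec t,\ell)$ is reduced if $\ell(\vec t_0,\vec t_1)$, and conserved if this or $\vec t_0=\vec t_1$ holds. Here $F$ consists of the relation $\ell$ and the value of $\vec t$.
- PW is conserved if all its components are, and reduced if in addition one is reduced. Lex is reduced if a component is reduced and all earlier ones are conserved. It is conserved if it is reduced or all components are conserved. For both, $F$ is the tuple of component ranks.
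- $\mathrm{DomPW}(\mathrm{Rk}^\circ,\vec y)$ is conserved if $\mathrm{Rk}^\circ$ is conserved at every $\vec y$. Here $F$ is the function $\vec y\mapsto F^\circ$.
- $\mathrm{DomLex}(\mathrm{Rk}^\circ,\vec y,\ell)$ is conserved if, for every $\vec y$, $\mathrm{Rk}^\circ$ is conserved at $\vec y$ or reduced at some $\vec y^*$ with $\ell(\vec y^*,\vec y)$. Here $F$ consists of $\ell$ and the function $\vec y\mapsto F^\circ$.
- $\mathrm{DomPerm}(\mathrm{Rk}^\circ,\vec y,k)$ is conserved if some product $\sigma$ of $k$ pairwise disjoint, possibly trivial, transpositions satisfies $\varphi^\circ_\le(\vec y\cdot\vec z_0,\sigma(\vec y)\cdot\vec z_1)$ for all $\vec y$. Here $F$ is the multiset of values of $F^\circ$.

For the last three, reduction additionally requires $\mathrm{Rk}^\circ$ to be reduced at some $\vec y$ (along $\sigma$ for DomPerm). Theorem 1 of [1] states that every composition of these constructors is an implicit ranking for finite domains, and its proof uses these functions $F$.

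For DomPerm we follow the text of [1], which requires disjointness. The formula displayed there imposes one of the disequalities only for $i<j$, although it is needed for all $i\ne j$.

## 4 Expressing Ranking by Sums

The proof rule of [1, Section 4.1] has two premises that mention the ranking, of the forms $\theta_\le\to\varphi_\le$ and $\theta_<\to\varphi_<$. Their left-hand sides combine the transition formula with an invariant, the goal and a fairness condition. We take these left-hand sides as given.

**Definition 1 (Step Pair).** A *step pair* $\theta=(\theta_\le,\theta_<)$ consists of two closed formulas over $\Sigma_0\uplus\Sigma_1$. We require that $\theta_<$ implies $\theta_\le$, and that $\theta_\le$ implies that $\mathsf{lt}_0$ and $\mathsf{lt}_1$ are the same strict linear order. A *step* is a finite model of $\theta_\le$. It is *strict* if it satisfies $\theta_<$. A closed implicit ranking *covers* $\theta$ if every step satisfies $\varphi_\le$ and every strict step satisfies $\varphi_<$.

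**Definition 2 (Sum Ranking).** Let $\vec\alpha=\alpha_1(\vec y),\dots,\alpha_m(\vec y)$ be formulas over $\Sigma$, and call $r=|\vec y|$ their *degree*. A step pair *has sum rankings over* $\vec\alpha$ if for every $N$ there are weights $w:[m]\times[N]^r\to\mathbb R$ such that

$$f_w(s)=\sum_{j=1}^m\ \sum_{\vec a\,:\,s\models\alpha_j(\vec a)}w(j,\vec a)$$

satisfies $f_w(s_0)\le f_w(s_1)$ for every step whose domain is a subset of $[N]$ with the usual order. The inequality must be strict for strict steps.

Thus $[N]$ is a pool of identifiers, and the weights must work whichever identifiers are in use. Weights for different $N$ need not be related, definable or computable. Constant weights give all linear combinations of cardinalities of definable relations. Lexicographic tuples of sums are also included, since for fixed $N$ the components can be scaled and added.

**Definition 3 (Spread).** A step *changes* a tuple $\vec a$ if some $\alpha_j(\vec a)$ has different truth values in its two states. The formulas $\vec\alpha$ have *spread at most $d$* for $\theta$ if there is $k\ge1$ with the following property. In every step there is a set $X$ of at most $k$ elements such that each changed tuple has at most $d$ distinct entries outside $X$.

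Spread 0 means that a step changes boundedly many summands. The spread never exceeds the degree, so sums over single cells have spread at most 1 for every step pair. Over arrays, quantifier-free formulas of degree 2 have spread at most 1 if each step updates boundedly many cells.

## 5 Constructions of Implicit Rankings

We add one constructor and obtain the following guarantees.

**Theorem 1.** *The constructor* DomMatch *defined below is sound for finite domains. Moreover, let $\theta$ have sum rankings over $\vec\alpha$.*

1. *If $\vec\alpha$ has spread 0, then $\theta$ is covered by a ranking of the form* DomLex(DomPerm(Bin)).
2. *If $\Sigma$ is an array signature and $\vec\alpha$ has spread at most 1, then $\theta$ is covered by a ranking of the form* DomLex(DomMatch(Bin)).

Neither part restricts the degree or the quantifier structure of $\theta$ and $\vec\alpha$.

### 5.1 Domain-Matching Constructor

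A remark in [1] notes that classes of permutations other than bounded products of transpositions could be encoded. We let the permutation be given by any two-state formula.

**Constructor 1.** The *domain-matching constructor* takes an implicit ranking $\mathrm{Rk}^\circ$ with parameters $\vec y\cdot\vec z$ and a formula $\eta(\vec y,\vec y',\vec z_0,\vec z_1)$ over $\Sigma_0\uplus\Sigma_1$. Let $\mathrm{perm}(\eta)$ be the formula stating that $\eta$, as a relation between $\vec y$ and $\vec y'$, is the graph of a bijection. Then $\mathrm{DomMatch}(\mathrm{Rk}^\circ,\vec y,\eta)$ has parameters $\vec z$ and is given by

$$\varphi_\le=\mathrm{perm}(\eta)\wedge\forall\vec y,\vec y'.\ \big(\eta\to\varphi^\circ_\le(\vec y\cdot\vec z_0,\vec y'\cdot\vec z_1)\big),$$

$$\varphi_<=\varphi_\le\wedge\exists\vec y,\vec y'.\ \big(\eta\wedge\varphi^\circ_<(\vec y\cdot\vec z_0,\vec y'\cdot\vec z_1)\big).$$

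*Proof of soundness.* On a finite domain, $F^\circ$ attains finitely many values. Replacing each by the number of attained values below it, we may assume that $F^\circ$ maps to $\mathbb N$. Put $F(s,\vec z)=\sum_{\vec y}F^\circ(s,\vec y\cdot\vec z)$. The formula $\varphi_\le$ bounds each summand of the post-state by a distinct summand of the pre-state, and $\varphi_<$ makes one bound strict. ∎

In Example 1, take $\mathrm{Rk}^\circ=\mathrm{Bin}(\mathsf{tok}(y))$. Let $\eta$ define the ring predecessor on rotations and the identity on drops.

### 5.2 From Sums to Constructors

The proof of parts 1 and 2 is in Appendices A and B. It has three stages.

First, Ramsey's theorem turns the unrelated weights into one preorder on the effects of steps, invariant under increasing renamings of identifiers. Each order of magnitude in this preorder is measured by a sum with only finitely many distinct weights.

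Second, the magnitude of a step can be named by boundedly many domain elements. These names become the indices of DomLex, and the weights can be made integers.

Third, at each relevant index we compare two cardinalities. With spread 0, boundedly many transpositions suffice. With spread 1, a bounded carry along the array yields a definable matching.

**Corollary 1.** *There is an algorithm that takes a step pair $\theta$ over an array signature and formulas $\vec\alpha$ of spread at most 1. It returns either a ranking* DomLex(DomMatch(Bin)) *that covers $\theta$, or an $N$ for which the weights of Definition 2 do not exist.*

*Proof.* Enumerate the rankings of this form and test coverage by (W1). In parallel, solve the finite system of linear inequalities of Definition 2 for $N=1,2,\dots$. By Theorem 1, one of the two searches succeeds. ∎

## 6 Limits of the Constructions

Part 2 of Theorem 1 needs the new constructor, already for the cardinality of one unary relation.

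**Theorem 2.** *Let $\Sigma=\{\mathsf{lt},\mathsf{tok}\}$. Let the steps of $\theta$ be the rotations and drops of Example 1, with the drops strict. No composition of* Bin, Pos, PW, Lex, DomPW, DomPerm *and* DomLex *over $\Sigma$ and enumerated sorts covers $\theta$.*

The proof is in Appendix C. The next theorem shows that further constructors cannot raise the bound on the spread.

**Theorem 3.** *Let $\mathcal R$ be a recursively enumerable set of closed implicit rankings for finite domains. There is a step pair over an array signature $\Sigma$ that has sum rankings of degree 2 with constant weights, but is covered by no member of $\mathcal R$ over $\Sigma$ and enumerated sorts.*

*Proof.* Let $M$ be a two-counter machine in which each transition increments, decrements or zero-tests one counter. Call a word *well formed* if it has the shape

$$t_1a^{x_1}b^{y_1}\cdots t_ea^{x_e}b^{y_e}\ \mathsf{halt}\ a^{x_{e+1}}b^{y_{e+1}},$$

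where $t_1,\dots,t_e$ is a path of transitions from the initial to the halting state, $x_1=y_1=0$, and every zero test holds in its block. This is a first-order condition.

For each $i\le e$ and each counter we form an *equation* $(U,U')$. The set $U$ contains that counter's positions in block $i$, and also the position of $t_i$ if $t_i$ increments it. The set $U'$ contains that counter's positions in block $i+1$, and also the position of $t_i$ if $t_i$ decrements it. The sets $U$ are pairwise disjoint, as are the sets $U'$. The word describes a halting run exactly when $|U|=|U'|$ for all equations.

Define $\theta^M$ on well-formed words with two further unary relations $P,P'$. Steps leave the word unchanged. A non-strict step picks an equation and removes one element of $U$ from $P$ and one element of $U'$ from $P'$. A strict step requires $P=P'=\emptyset$ and resets them to the union of all $U$ and of all $U'$, respectively. Consider

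$$f=-\sum_{(U,U')}\big(|U\cap P|-|U'\cap P'|\big)^2 .$$

Expanding the squares writes $f$ as a combination, with weights $-1,2,-1$, of the cardinalities of three definable binary relations. Non-strict steps leave $f$ unchanged. If $M$ does not halt, every strict step takes $f$ from 0 to a negative value, so $\theta^M$ has sum rankings of the stated kind. If $M$ halts, its run gives a cycle of steps through a strict step, so no implicit ranking covers $\theta^M$.

If the theorem failed for $\mathcal R$, then $M$ would be non-halting exactly when some member of $\mathcal R$ over the appropriate signature covers $\theta^M$. By (W1), non-halting would be recursively enumerable, which it is not [13]. ∎

## 7 Related Work and Concluding Remarks

The closest work is [1], from which we take implicit rankings, the seven constructors, and the encoding of integer weights by an enumerated sort. Lotan, Elad, Padon and Shoham [2] extend the constructors to infinite domains and give a sound and complete reduction from temporal properties to termination. That completeness concerns the reduction, whereas ours concerns the constructors. McMillan's relational rankings [3] compare sets by inclusion, and Yao et al. [4] synthesize rankings from integer variables and cardinalities. Completeness for a class of ranking functions is familiar from linear loops [5]. Lin and Rümmer [6] use automata to check progress relations of parameterized systems.

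For spread 0, the inequalities of Definition 2 fall into finitely many orbits under increasing renamings. Related systems are studied by Hofman and Lasota [7] for ordered data in degree 1, and by Ghosh, Hofman and Lasota [8] for unordered data. For spread 1 there are in general infinitely many orbits.

Several of our tools are classical. Claim 1 follows the construction of indiscernibles [14]. The decomposition by magnitude goes back to Hölder and Hahn [15]. The extension step in Claim 3 is a form of the injectivity of the trivial representation, proved for the increasing monoid by Güntürkün and Snowden [9]; we give a direct proof. Claim 4 uses shortest-path potentials.

Our results take the invariants of a liveness proof as given. Coverage means validity on finite structures, so an SMT solver may need induction axioms to confirm it. We have not implemented Corollary 1 or bounded its complexity. We leave open spread 1 over general signatures, and weights that are only required to work on the full domain $[N]$.

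## A Invariant Orders and Weights

Throughout Appendices A and B, $\theta$ has sum rankings over $\vec\alpha$.

Let $G$ be the group of increasing bijections of $\mathbb Q$, and let $G_S$ be the subgroup that fixes a finite set $S$ pointwise. Every increasing map between finite subsets of $\mathbb Q$ extends to an element of $G$. Let $V$ be the rational vector space with basis $[m]\times\mathbb Q^r$, on which $G$ acts. For $x\in V$, let $\mathrm{val}(x)$ be the finite set of rationals in the basis vectors that occur in $x$. A step whose domain is a subset of $\mathbb Q$ with the usual order has the *effect*

$$\delta=\sum_{s_1\models\alpha_j(\vec a)}(j,\vec a)-\sum_{s_0\models\alpha_j(\vec a)}(j,\vec a)\ \in V.$$

**Claim 1.** *There is a $G$-invariant total preorder $\preceq$ on $V$, compatible with addition and positive scalars, such that $\delta\succeq0$ for all steps and $\delta\succ0$ for all strict steps.*

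*Proof.* Let $E\subset V$ be finite. Call a linear map $V\to\mathbb R$ *good for $E$* if it is nonnegative on the effects in $E$, positive on the effects of strict steps in $E$, and has equal signs on members of $E$ in the same orbit.

A good map exists. For each effect in $E$ choose a step that realizes it, strict if possible. Let $Z$ be a finite set containing the domains of these steps and $\mathrm{val}(x)$ for all $x\in E$. Take weights $w$ for a large $N$, extended by zero to a linear map on $V$. Colour each $Y\subseteq[N]$ with $|Y|\le|Z|$ by the signs of $w$ on the increasing copies onto $Y$ of those $x\in E$ with $|\mathrm{val}(x)|=|Y|$. There are at most $3^{|E|}$ colours for each size. By Ramsey's theorem, for large $N$ there is $H\subseteq[N]$ of size $|Z|$ whose subsets of equal size have equal colour. If $g\in G$ maps $Z$ onto $H$, then $w\circ g$ is good for $E$.

A map good for $E$ is good for every subset of $E$. By compactness of $\{-,0,+\}^V$, there is a function $\mathrm{sg}$ that agrees on each finite $E$ with the sign of some map good for $E$. Define $x\preceq y$ by $\mathrm{sg}(y-x)\ne-$. Each instance of a required property involves finitely many vectors, and therefore holds. ∎

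**Magnitudes.** Let $|x|$ be $x$ if $x\succeq0$ and $-x$ otherwise. Write $x\sqsubseteq y$ if $|x|\preceq n|y|$ for some $n\in\mathbb N$. This is an invariant total preorder. We denote its strict part by $\sqsubset$ and its equivalence by $\asymp$, and call the equivalence classes *magnitudes*. A vector is *null* if $x\asymp0$. A sum of vectors that are $\sqsubset y$ is $\sqsubset y$. If $x\sqsubset y$, then $x+y$ has the magnitude and sign of $y$.

For non-null $b$, the set $W_b=\{x:x\sqsubseteq b\}$ is a subspace. On it, $\lambda_b(x)=\sup\{t\in\mathbb Q:t|b|\preceq x\}$ is finite. It is $\mathbb Q$-linear, because rational upper and lower bounds can be added and scaled. It vanishes if $x\sqsubset b$, and has the sign of $x$ if $x\asymp b$.

To use $\lambda_b$ as a system of weights, we must extend it to all of $V$ without losing invariance.

**Claim 2.** *Let $S\subseteq Z\subset\mathbb Q$ be finite. There is a finite combination $A=\sum_i a_ig_i$, with $a_i\in\mathbb Z$, $\sum_ia_i=1$ and $g_i\in G_S$, such that $Ap=Ap'$ for all basis vectors $p,p'$ that have values in $Z$ and lie in the same $G_S$-orbit.*

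*Proof.* We first show the following by induction on $n$. In every open interval there are formal integer combinations $M_0,\dots,M_n$ of strictly increasing tuples of lengths $0,\dots,n$, such that $M_0$ is the empty tuple and deleting any one coordinate from $M_h$ gives $M_{h-1}$.

The case $n=0$ is trivial. Otherwise pick a point $x$ in the interval, and take such families $L_0,\dots,L_{n-1}$ to its left and $R_0,\dots,R_{n-1}$ to its right. Writing concatenation as a product, put

$$M_h=\sum_{i+j=h-1}L_i\,x\,R_j\ -\sum_{i+j=h,\ i,j\ge1}L_iR_j\qquad(1\le h\le n).$$

Then $M_1=x$, as required. For $h\ge2$, deleting coordinate $c$ turns the two sums into

$$\sum_{i+j=h-2}L_i\,x\,R_j+L_{c-1}R_{h-c}\qquad\text{and}\qquad\sum_{i+j=h-1,\ i,j\ge1}L_iR_j+L_{c-1}R_{h-c}.$$

Their difference is $M_{h-1}$.

Now take such a family $M^J$ in each maximal interval $J$ of $\mathbb Q\setminus S$, and expand $\prod_JM^J_{|Z\cap J|}$. Each term describes an increasing map $Z\to\mathbb Q$ that fixes $S$. Extend it to $g_i\in G_S$, and let $a_i$ be its coefficient. Deleting all coordinates shows that $\sum a_i=1$. If $p$ has $h_J$ distinct values in $J$, then $Ap$ results from substituting $M^J_{h_J}$ for these values, for every $J$. This depends only on the $G_S$-orbit of $p$. ∎

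**Claim 3.** *There are linear maps $c_b:V\to\mathbb R$, for $b\in V$, with $c_{gb}(gx)=c_b(x)$ for all $g\in G$, such that for every effect $\delta$:*

$$\text{if }\delta\sqsubseteq b\text{, then }c_b(\delta)\ge0\text{, with }c_b(\delta)>0\text{ exactly when }\delta\asymp b\text{ and }\delta\text{ is not null.}\tag{1}$$

*Proof.* For null $b$ put $c_b=0$. Otherwise let $S=\mathrm{val}(b)$. Both $W_b$ and $\lambda_b$ are $G_S$-invariant. Let $\kappa$ map a vector to the list of its coefficient sums over the finitely many $G_S$-orbits of basis vectors.

Suppose $x\in W_b$ and $\kappa(x)=0$. Claim 2 with $Z=S\cup\mathrm{val}(x)$ gives $Ax=0$, so

$$\lambda_b(x)=\sum_ia_i\lambda_b(g_ix)=\lambda_b(Ax)=0.$$

Hence $\lambda_b$ factors through a linear map on $\kappa(W_b)$. Extend that map to $\kappa(V)$ and compose with $\kappa$. This gives a $G_S$-invariant extension $c_b$ of $\lambda_b$.

Make this choice for one $b$ in each orbit and transport it along $G$. This is well defined because the stabilizer of $b$ is $G_S$. Property (1) follows from $\delta\succeq0$ and the properties of $\lambda_b$. ∎

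## B Proof of Completeness

We prove parts 1 and 2 of Theorem 1 together, and call them case 1 and case 2. Up to isomorphism, a step has domain $D=[n]$. Put $D^+=D+\{-\frac13,0,\frac13\}$.

**Indices.** Let $B\subset V$ be a finite union of orbits that contains 0; Claim 5 will choose it. An *index* is a vector $b\in B$ with $\mathrm{val}(b)\subseteq D^+$. It is determined by its orbit and by $\mathrm{val}(b)$. So it can be coded by a fixed number of domain elements and an enumerated tag giving the orbit and the offsets. Tuples that are not valid codes stand for 0.

By invariance, $\sqsubset$ on indices is defined by a quantifier-free formula in $\mathsf{lt}$ and the tags. Likewise, $c_b(j,\vec a)$ depends only on the orbit of the pair $(b,(j,\vec a))$. There are finitely many such orbits, each defined by a quantifier-free formula. We call the corresponding real numbers the *coefficients*.

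Below, "definable" means definable in the two states of a step by formulas that do not depend on the step. A function with finitely many possible values is definable if each fibre is.

**Decomposing a step in case 2.** Choose $X$ as in Definition 3, using the lexicographically least suitable $k$-tuple, and add $1$ and $n$ to it. Then $X$ is definable. Let $U$ be the finite-dimensional space whose basis consists of the pairs $(j,\vec a)$ with $\vec a\in(X\cup\{*\})^r$ containing $*$. For $u\in U$, let $u[y]\in V$ result from substituting $y$ for $*$. Since the spread is at most 1,

$$\delta=v+\sum_{y\in D\setminus X}u_y[y],\qquad \mathrm{val}(v)\subseteq X,\quad u_y\in U.$$

Name the elements of $X$ by their order. Then $v$ and $u_y$ range over finite sets and are definable.

For an index $b$, put $\mu_b(y)=c_b(u_y[y])$ for $y\notin X$, put $\mu_b(1)=c_b(v)$, and put $\mu_b(y)=0$ on the rest of $X$. Then $c_b(\delta)=\sum_y\mu_b(y)$. Each $\mu_b(y)$ is one of finitely many integer linear forms in the coefficients, and which form it is can be defined.

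**Claim 4.** *Over an array signature, let $K$ be a definable class of steps with parameters. Let $\mu$ be a definable function from positions to a fixed finite set of reals, with $\sum_y\mu(y)\ge0$ throughout $K$. Then there is a definable function $\pi$ into a fixed finite set of reals, with $\pi(0)=\pi(n)=0$, such that throughout $K$ every slack*

$$e(y)=\mu(y)+\pi(y-1)-\pi(y)$$

*is nonnegative. In particular, the subclass of $K$ on which $\sum_y\mu(y)=0$ is definable.*

*Proof.* Encode members of $K$ as words whose letters record both states, the parameters and $\mu(y)$. These words form a first-order language. Give each letter its recorded value of $\mu$ as weight.

Let $q$ be a state of the minimal automaton from which acceptance is possible, and let $h(q)$ be the infimum of the weights of words leading to $q$. It is finite, since appending one fixed accepting continuation makes all these weights nonnegative. A transition from $q$ to another such state $q'$, on a letter of weight $t$, satisfies $h(q')\le h(q)+t$. Moreover $h\le0$ at the initial state, and $h\ge0$ at accepting states.

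For $0<y<n$, let $\pi(y)$ be $h$ of the state reached after $y$ letters. This is definable by (W2). Using 0 instead of $h$ at the two ends can only increase the slacks, so all are nonnegative. Finally, $\sum\mu(y)=\sum e(y)$, which vanishes exactly when every slack does. ∎

**Claim 5.** *The set $B$ can be chosen so that every step has an index $b^*\asymp\delta$, called its leader. In case 2, the relation $\delta\sqsubseteq b$ between steps and indices is moreover definable.*

*Proof.* In case 1 the effects form finitely many orbits. Let $B$ consist of these and 0, and take $b^*=\delta$.

In case 2 we treat each size of $X$ separately. All choices below are made once for that size and transported along $G$. A *gap* is an interval $J=(x,x')$ of $\mathbb Q$ between consecutive elements of $X$. Put $J^-=x+\frac13$ and $J^+=x'-\frac13$. The elements of $D\cap J$ lie strictly between these two points. Let $X^+$ consist of $X$ and all points $J^\pm$.

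*Left and right vectors.* Fix a gap $J$. For $y<y'$ in $J$, put $\Delta_u(y,y')=u[y]-u[y']$. By invariance, the sign of this vector depends only on $u$. Call $u$ *neutral* if the vector is null.

Otherwise let $y<y'<y''$ in $J$, and suppose $|\Delta_u(y,y')|\succeq|\Delta_u(y',y'')|$. By invariance this holds for all increasing triples in $J$. Cut $(y,y')$ into any number of consecutive pieces. Their vectors have the same sign and add up to $\Delta_u(y,y')$, and each is at least $|\Delta_u(y',y'')|$ in absolute value. Hence $\Delta_u(y',y'')\sqsubset\Delta_u(y,y')$, and we call $u$ *left*. If the supposition fails, cutting $(y',y'')$ gives $\Delta_u(y,y')\sqsubset\Delta_u(y',y'')$, and we call $u$ *right*.

It follows that, as $y$ increases between $J^-$ and $J^+$, the magnitude of $\Delta_u(y,J^+)$ strictly decreases for left $u$, and that of $\Delta_u(J^-,y)$ strictly increases for right $u$.

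For fixed $y<y'$, the subspaces $\{u:\Delta_u(y,y')\sqsubseteq z\}$, for $z\in V$, form a finite chain. Choose a basis of $U$ that contains a basis of each. Then $\Delta_u(y,y')$ has the largest of the magnitudes $\Delta_{u'}(y,y')$, where $u'$ ranges over the basis vectors occurring in $u$. By invariance, the same $u'$ works for all $y<y'$ in $J$. Splitting the basis into its right vectors and the others therefore gives a linear decomposition $u=u^L+u^R$, with $u^L$ left or neutral and $u^R$ right or neutral.

*No cancellation.* For $y\in D\setminus X$, with $J$ the gap of $y$, define the *local terms*

$$l_y=u_y^L[y]-u_y^L[J^+],\qquad r_y=u_y^R[y]-u_y^R[J^-].$$

They lie in finitely many orbits, and $\delta=\rho+\sum_y(l_y+r_y)$ for a vector $\rho$ with $\mathrm{val}(\rho)\subseteq X^+$.

The non-null terms of this sum have pairwise different magnitudes. To see this, let $g\in G$ move $y$ slightly to the right while fixing $X^+$ and the rest of $D$. It fixes all terms other than $l_y$ and $r_y$. It strictly lowers the magnitude of a non-null $l_y$, and strictly raises that of a non-null $r_y$. Since $g$ preserves $\asymp$, neither can share its magnitude with another term. Consequently $\delta$ has the magnitude of a largest term.

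*Finding the leader.* The vectors with values in $X^+$ form a finite-dimensional space. Its non-null magnitudes therefore have finitely many representatives $b_1\sqsubset\dots\sqsubset b_t$. Let $B$ consist of the orbits of 0, of the $b_i$, and of the local terms. Comparisons among the $b_i$ and the local terms are definable.

Let $K_i$ be the class of steps in which $\rho\sqsubseteq b_i$ and every local term is $\sqsubset b_i$. Let $K_i'\subseteq K_i$ be the subclass in which $\rho\sqsubset b_i$. We show by downward induction that both are definable.

The class $K_t$ is definable because $\rho\sqsubseteq b_t$ always holds. On $K_i$ we have $\delta\sqsubseteq b_i$. By (1), $c_{b_i}(\delta)\ge0$ on $K_i$, with equality exactly on $K_i'$. So $K_i'$ is definable by Claim 4. For $i>1$, the class $K_{i-1}$ consists of the steps in $K_i'$ whose local terms are all $\sqsubset b_{i-1}$, and is definable too.

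If a step lies in some $K_i\setminus K_i'$, take $b^*=b_i$. Otherwise $\rho$ is null or is not a largest term. Then take the first local term of largest magnitude, or 0 if there are no local terms. In all cases $b^*\asymp\delta$ and $b^*$ is definable. Since $\delta\sqsubseteq b$ is equivalent to $b^*\sqsubseteq b$, this relation is definable. ∎

**Claim 6.** *The coefficients can be replaced by integers so that (1) still holds for every step and every index. In case 2 there is, in addition, an integer-valued $\pi$ as in Claim 4 for $\mu_b$ and the class defined by $\delta\sqsubseteq b$.*

*Proof.* Given finitely many integer linear forms and a real point, there is an integer point at which the forms have the same signs. Indeed, rational points are dense in the rational subspace cut out by the vanishing forms, and denominators can be cleared.

In case 1, the pairs $(b,\delta)$ lie in finitely many orbits. Apply this observation to the forms $c_b(\delta)$.

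In case 2, Claim 5 and (1) allow us to apply Claim 4 to $\mu_b$ on the class defined by $\delta\sqsubseteq b$. The slacks are given by finitely many integer linear forms in the coefficients and the values of $\pi$. Apply the observation to these forms, keeping $\pi(0)=\pi(n)=0$ and keeping the formulas that select the value of $\pi$. Every slack keeps its sign. As the slacks are nonnegative, so does their sum $c_b(\delta)$. ∎

**The ranking.** Let $C\ge1$ bound the absolute values of the integer coefficients, and put $k'=mk^rC$. Let $j$ and $h$ range over enumerated sorts $[m]$ and $[2k']$. Define the formula

$$\beta(j,\vec y,h,b)=\big(\alpha_j(\vec y)\wedge h\le c_b(j,\vec y)\big)\vee\big(\neg\alpha_j(\vec y)\wedge h\le-c_b(j,\vec y)\big).$$

Let $\mathrm{Rk}^\circ$ aggregate $\mathrm{Bin}(\beta)$ over $(j,\vec y,h)$. In case 1 we use DomPerm with $k'$ transpositions. In case 2 we use DomMatch with the formula $\eta$ constructed below. The final ranking is $\mathrm{DomLex}(\mathrm{Rk}^\circ,b,\ell)$, where $\ell(b,b')$ says $b'\sqsubset b$. This is the same strict partial order in both states of a step.

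Fix a step and an index $b$ with $\delta\sqsubseteq b$. Call a triple $(j,\vec a,h)$ a *supply* if it satisfies $\beta$ only in $s_1$, and a *demand* if it satisfies $\beta$ only in $s_0$. The number of supplies minus the number of demands is $c_b(\delta)\ge0$. Suppose a permutation exchanges each demand with a distinct supply and fixes all other triples. Then it witnesses conservation of $\mathrm{Rk}^\circ$ at $b$. If $c_b(\delta)>0$, an unmatched supply witnesses reduction. It remains to express such a permutation.

In case 1 there are at most $k'$ demands, so at most $k'$ transpositions are needed. There are at least $2k'$ triples, so we can pad with disjoint trivial transpositions to exactly $k'$.

In case 2, attach each supply and demand to the entry of $\vec a$ outside $X$, or to position 1 if there is none. Add $e(y)$ dummy demands at each position $y$. Each position now carries boundedly many items. List all items by position, and within a position lexicographically with the dummies last.

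Read supplies as $+1$ and demands as $-1$. This gives a walk on $\mathbb Z$ whose value after position $y$ is $\pi(y)$. The walk starts and ends at 0, is uniformly bounded, and has a definable value at every item. Pair each crossing of an edge $\{i,i+1\}$ away from 0 with the next crossing of that edge. This is a definable perfect matching between supplies and demands. Discard the pairs that contain a dummy, and let $\eta$ exchange the members of each remaining pair and fix all other triples.

Now let $b$ be any index. If $\delta\sqsubseteq b$, then $\mathrm{Rk}^\circ$ is conserved at $b$. Otherwise $\delta$ is not null and $\ell(b^*,b)$ holds, and by (1) $\mathrm{Rk}^\circ$ is reduced at the leader $b^*$. So every step satisfies the conservation formula of DomLex. A strict step has $\delta\succ0$, so $\mathrm{Rk}^\circ$ is reduced at $b^*$ and the reduction formula holds as well. This proves Theorem 1. ∎

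## C Proof of Theorem 2

Suppose a composition $\mathrm{Rk}$ of the seven constructors covers $\theta$. We identify states with binary words, and find two words that differ by one token but have the same rank.

The post-state of a rotation is definable in its pre-state. On rotations, a two-state formula is therefore equivalent to a formula about one word. Collect the following formulas from all subexpressions of $\mathrm{Rk}$, together with their negations:

- the arguments $\alpha$ of Bin and the orders $\ell$;
- the formulas $\vec x=\vec t$ for Pos;
- the conservation formulas of DomPerm on rotations, with the transposed tuples $\vec x$ left free.

Instantiate enumerated variables in all possible ways. We obtain a finite set $\Psi$ of formulas about words. Let $q$ bound their quantifier rank and $e$ their number of free variables. Distances below concern only entries that are positions.

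Choose a word $w$ that contains a 1 and whose $\equiv_q$-class lies in the minimal ideal of the quotient monoid. For every word $u$, the classes of $wuw$ and $w$ are $\mathcal H$-equivalent. By aperiodicity, $wuw\equiv_qw$. In particular $ww\equiv_qw$.

Let $s=w^M$, of length $n$, and let $\tilde s$ result from dropping the token at a position $p$. Write $s^t$ and $\tilde s^t$ for the results of $t$ rotations. While $p+t\le n$, they differ only at $p+t$. Put $R=(2e+2)|w|$.

**Claim 7.** *Let $\psi(\vec z,\vec x)\in\Psi$. Let $I$ be an interval containing $p+t$, at distance more than $R$ from $1$, $n$ and the entries of $\vec z$. If $\psi(\vec z,\vec x)$ has a solution $\vec x$ in $s^t$, then it has one that avoids $I$ and is a solution in both $s^t$ and $\tilde s^t$.*

*Proof.* The interval $I$ lies in a factor of $s^t$ that is a power of $w$, avoids $\vec z$, and has at least $2e+1$ complete copies of $w$ on each side of $I$. Mark the entries of a solution. At most $e$ copies are marked.

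Shorten each maximal run of unmarked copies to one copy, and reinsert all removed copies into one of these runs. By (W3) this gives another solution in the same word. At most $2e$ copies of the factor lie outside the long run. So this run covers $I$ and a complete copy on each side. In $\tilde s^t$ the run has the form $wuw$, and (W3) shows that the new solution works there too. ∎

For empty $\vec x$, the claim says that $\psi(\vec z)$ has the same truth value in both words.

Fix a subexpression of $\mathrm{Rk}$ with ranking function $F$. A *track* is a sequence of parameter values $\vec z(t)$, indexed by an interval $T$ of times, with the following property. For both $u\in\{s,\tilde s\}$ and all $t,t+1\in T$, conservation holds from $(u^t,\vec z(t))$ to $(u^{t+1},\vec z(t+1))$, and these two have equal rank.

**Claim 8.** *For every subexpression there are $L,d$, independent of $M$ and $p$, such that the following holds. If a track has $|T|=L$, and $1$, $n$ and all entries of all $\vec z(t)$ are at distance more than $d$ from $p+T\subseteq[n]$, then $F(s^t,\vec z(t))=F(\tilde s^t,\vec z(t))$ for $t\in T$.*

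*Proof.* Both ranks are constant along a track, so equality at one time suffices. We use induction on the subexpression, always taking $d\ge R$.

*Orders.* In Pos and DomLex, the relation $\ell$ is part of the rank, so it is constant along $T$ for each of $s$ and $\tilde s$. Take $L>e(2R+1)$. For any arguments of $\ell$, some $p+t$ with $t\in T$ is at distance more than $R$ from them. Claim 7 shows that $\ell$ has the same truth value on them in $s^t$ and $\tilde s^t$. Hence the two relations coincide.

*Bin and Pos.* Apply Claim 7 to $\alpha$ and to $\vec x=\vec t$, respectively.

*PW and Lex.* Equal ranks exclude reduction of any component. So the track is a track for every component, and the induction hypothesis applies on subintervals of $T$.

*DomPW, DomLex and DomPerm.* Let $L^\circ,d^\circ$ be the constants for $\mathrm{Rk}^\circ$. Take $d=d^\circ+R$ and $L\ge(|\vec y|(2d^\circ+1)+1)L^\circ$. Let $I$ be the set of positions within distance $d^\circ$ of $p+T$.

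For $t,t+1\in T$ we find a permutation $\sigma_t$ that moves only tuples avoiding $I$ and has the following property. For all $\vec y$ and both $u\in\{s,\tilde s\}$, the ranking $\mathrm{Rk}^\circ$ is conserved, with equal ranks, from $(u^t,\sigma_t(\vec y)\cdot\vec z(t))$ to $(u^{t+1},\vec y\cdot\vec z(t+1))$.

For DomPW and DomLex take the identity: equal ranks exclude reduction at any $\vec y$, so conservation holds at every $\vec y$. For DomPerm, Claim 7 gives transpositions that avoid $I$ and witness conservation for both words. The resulting inequalities between values of $F^\circ$ are all equalities, because the two finite multisets of values are equal.

Following the inverses of these permutations gives *threads* $\vec y(t)$. At each time, every tuple lies on exactly one thread, and each $\vec y(t)\cdot\vec z(t)$ is a track for $\mathrm{Rk}^\circ$.

A non-constant thread consists of tuples moved by some $\sigma_t$, so it avoids $I$. The induction hypothesis applies to it on any subinterval of length $L^\circ$. A constant thread is within distance $d^\circ$ of at most $|\vec y|(2d^\circ+1)$ points of $p+T$. By the choice of $L$, the induction hypothesis applies to it on some subinterval of length $L^\circ$.

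Thus $F^\circ$ agrees for $s$ and $\tilde s$ along every thread. So do the functions and multisets formed from $F^\circ$. ∎

Rotating $n$ times restores a word, and $\mathrm{Rk}$ is conserved on each rotation. Its rank is therefore constant along rotations, and the sequence of empty parameter tuples is a track for $\mathrm{Rk}$. Take $M$ large, $p$ near the middle, and $T=\{0,\dots,L-1\}$. Claim 8 gives $F(s)=F(\tilde s)$. But the step from $s$ to $\tilde s$ is a drop, so $F(\tilde s)<F(s)$, a contradiction. ∎
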